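# Lower bounds for fitting tree metrics: A transition at p = log log n

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ailon and Charikar fit a tree metric to dissimilarities on $n$ objects within a factor $O((\log n\log\log n)^{1/p})$ of the least $\ell_p$ error. Their logarithmic term tends to 1 once $p$ outgrows $\log\log n$. We show that another obstruction appears at the same point. Under the Exponential Time Hypothesis (ETH), for any efficiently computable integer $p=p(n)$ and any fixed $\varepsilon>0$, no polynomial time algorithm achieves the ratio
$$1+\tfrac12(\log n)^{-1/p}-\varepsilon .$$
This bound is nontrivial whenever $p=\Omega(\log\log n)$. When $p$ is part of the input, any fixed ratio below $3/2$ requires time doubly exponential in $p$, again under ETH. For data in $[0,1]$ and additive approximation of the normalized error, we give upper and lower bounds of matching form. A randomized approximation scheme exists for $p=o(\log\log n)$, and under randomized ETH none exists for $p=\Omega(\log\log n)$. We also show that the ratio $M+2$ of Ailon and Charikar's hierarchical clustering algorithm is tight for every rule of choosing pivots.

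## 1. Introduction

Let $D$ be a dissimilarity function on a set $X$ of $n$ objects. A *tree metric* $d_T$ is obtained by placing the objects at vertices of a tree $T$ with nonnegative edge lengths. The tree may have other vertices as well. We measure the fit by
$$\operatorname{err}_p(T)=n^{-2/p}\,\|d_T-D\|_p ,$$
where the norm is taken over unordered pairs, and we write $\operatorname{opt}_p$ for the minimum. The normalization has no effect on approximation ratios. Throughout, $p$ is a positive integer or $\infty$, and $\log$ is to base 2.

Ailon and Charikar [2] approximate $\operatorname{opt}_p$ by rounding a linear program for ultrametrics. The rounding loses $O(\log n\log\log n)$ in the $p$-th power of the error. They lose two further factors in the error itself: 2 for restricting the available distances, and 3 for passing from ultrametrics to trees. For $p=\omega(\log\log n)$ the rounding is essentially free and only these constants remain. This leads to our main question: *For which $p$ is a constant loss, independent of $p$, unavoidable?*

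The same paper gives a pivoting algorithm with ratio $M+2$ for $M$-level hierarchical clustering. We also ask: *Can better pivots improve this ratio?*

### 1.1. Related Work

Under $\ell_\infty$ the closest ultrametric can be found exactly [8]. For tree metrics, Agarwala et al. [1] gave a 3-approximation and proved that ratios below $9/8$ are NP-hard. Theirs is the closest earlier lower bound, and we know of no published improvement. Comparing norms extends it to $p=\omega(\log n)$. Routine padding would extend it under ETH to $p=\omega(\log\log n)$, but gives nothing when $p$ is a small multiple of $\log\log n$.

For $p=1$, Cohen-Addad et al. [7] obtained a constant ratio, and An et al. [3] reduced it to $25.7846$ for ultrametrics. For $1<p<\infty$, the latter paper lists the guarantee of [2] as the best known. Carmel et al. [6] observe, with a three point example, that random pivots can lose a factor $\Omega(M)$.

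We use several earlier ideas. Our reduction starts from the PCP of Moshkovitz and Raz [12], and compares many provers in the manner of Feige [9]. Deriving hardness from a bound on the number of disjoint significant sets is a theme in promise constraint satisfaction (see [5]). Our algorithm uses exhaustive sampling for dense instances [4, 10].

### 1.2. Our Results

In Section 2 we give a short example on which every sequence of pivots has ratio tending to $M+2$.

Our main results are in Section 3. We show that, under ETH, the ratio $1+\frac12(\log n)^{-1/p}-\varepsilon$ cannot be achieved in polynomial time (Theorem 2). For $p\sim c\log\log n$ this excludes every constant ratio below $1+2^{-1-1/c}$, however small $c>0$ is. In particular, a guarantee $C(\log n)^{O(1/p)}$ valid for all finite $p$ must have $C\ge3/2$. The hard inputs are metrics with a bounded number of distinct distances.

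We also bound the running time. For fixed $L>1$, ETH excludes the ratio $1+\frac1{2L}-\varepsilon$ in time $2^{L^p}\mathrm{poly}(n)$ (Theorem 3). For data in $[0,1]$ and small fixed $\delta$, the time needed to reach error $\operatorname{opt}_p+\delta$ is $2^{(1/\delta)^{\Theta(p)}}\mathrm{poly}(n)$ (Theorems 3 and 4). Here the algorithm is randomized, and the matching lower bound assumes randomized ETH.

These bounds need more than hardness for the maximum error. We construct an instance whose number $N$ of points is nearly linear in the size of a formula. Its constraints sit on $O(N)$ special pairs. If the formula is unsatisfiable, any tree that roughly fits the other pairs fails on a constant fraction of the special ones. We can therefore magnify the errors on the special pairs until they carry a constant share of the $\ell_p$ norm.

Theorem 2 says nothing for $p=o(\log\log n)$, and in particular nothing for fixed $p$.

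## 2. Hierarchical Clustering

In this section $D$ takes values in $\{1,\dots,M+1\}$, and we seek the closest ultrametric under $\ell_1$. Algorithm HCLUST-PIVOT of [2] picks a pivot and groups the other objects into classes $X_t$ by their distance $t$ from it. A pair in $X_s\times X_t$ with $s<t$ receives the final distance $t$. Distances within $X_t$ are capped at $t$, and the algorithm recurses on the classes.

**Theorem 1** *For every $M\ge1$ and $k\ge2$ there is an instance with $2k$ objects on which every execution of* HCLUST-PIVOT *has ratio at least $(M+2)(1-1/k)$.*

*Proof:* Let $A=\{a_1,\dots,a_k\}$ and $B=\{b_1,\dots,b_k\}$. Put $D=1$ within $A$ and within $B$. Put $D(a_i,b_i)=M+1$, and $D(a_i,b_j)=M$ for $i\ne j$. Lowering the $k$ matched pairs to $M$ gives an ultrametric, so the optimum is at most $k$.

By symmetry the first pivot is $a_1$. Then $b_1$ ends at distance $M+1$ from every other object, and all remaining pairs in $A\times B$ end at distance $M$. For each $i\ne1$, the pairs $(b_1,b_i)$, $(b_1,a_i)$ and $(a_i,b_i)$ cost $M$, 1 and 1 respectively. The total is $(M+2)(k-1)$. □

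## 3. A Sparse Gap Construction

ETH implies that 3SAT formulas with $v$ clauses cannot be decided in time $2^{o(v)}$ [11]. Randomized ETH gives the same conclusion for randomized algorithms. Our reductions are deterministic, so under randomized ETH the lower bounds also hold for randomized algorithms.

A *projection game* consists of a bipartite graph on $U\cup V$, alphabets $\Sigma_U,\Sigma_V$, and a map $\pi_{uw}:\Sigma_U\to\Sigma_V$ for each edge $uw$. A labeling $\sigma$ satisfies this edge if $\pi_{uw}(\sigma(u))=\sigma(w)$. We use the following theorem.

**Fact (Moshkovitz and Raz [12])** *For every fixed $\zeta>0$, a 3SAT formula $\Phi$ with $v$ clauses can be transformed in polynomial time into a biregular projection game of size $v^{1+o(1)}$, whose degrees and alphabet sizes are bounded in terms of $\zeta$. If $\Phi$ is satisfiable, some labeling satisfies all edges. Otherwise no labeling satisfies more than a $\zeta$ fraction of them.*

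Fix an integer $m\ge7$, which controls the precision. Constants in this construction may depend on $m$. Put
$$\kappa=m(4m+1)+1,\qquad R=\kappa(3\kappa+1),\qquad \zeta=1/R^2 .$$
Take the corresponding game. By using disjoint copies of it we may assume that $|V|\ge v$.

**Tests.** A *test* is a tuple $q=(w;u_1,\dots,u_R)$, where $w\in V$ and the $u_i$ are neighbors of $w$, with repetitions allowed. Define
$$\Omega_q=\{\omega\in\Sigma_U^R:\ \pi_{u_1w}(\omega_1)=\dots=\pi_{u_Rw}(\omega_R)\},\qquad \Omega_q(i,b)=\{\omega\in\Omega_q:\omega_i=b\}.$$
Let $q'=(w';u'_1,\dots,u'_R)$ be a test as well. We say that $A\subseteq\Omega_{q'}$ *forces* $B\subseteq\Omega_q$ if either

- $q'=q$ and $A\subseteq B$, or
- there are $i',i,b$ with $u'_{i'}=u_i$, $A\subseteq\Omega_{q'}(i',b)$ and $\Omega_q(i,b)\subseteq B$.

A labeling that satisfies all edges selects an element $\omega^q\in\Omega_q$ for every test. If $A$ forces $B$ and $\omega^{q'}\in A$, then $\omega^q\in B$.

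**Wires.** For each test $q$ and each map $\chi:\Omega_q\to\mathbb Z_5$, create two *wires*. A wire is a sequence of new points $x_0,\dots,x_{6m}$. The point $x_t$ has coordinate $s(x_t)=t/m$, and is called even or odd according to $t$. With the arguments of $\chi^{-1}$ read modulo 5, set
$$A(x_t)=\chi^{-1}\big(\tfrac t2\big)\quad(t\text{ even}),\qquad B(x_t)=\chi^{-1}\big(\tfrac{t-3}2\big)\cup\chi^{-1}\big(\tfrac{t-7}2\big)\quad(t\text{ odd}).$$
For two consecutive points, the three residues used here are distinct.

A pair is *short* if its points are consecutive on a wire. It is *long* if it consists of an even point $x$ and an odd point $y$ on different wires, and $A(x)$ forces $B(y)$. Short and long pairs are called *special*. For distinct points define
$$D_1(x,y)=4m+|s(x)-s(y)|+c(x,y),$$
where
$$c(x,y)=\begin{cases}-1&\text{for short pairs},\\ 2&\text{for long pairs},\\ 0&\text{for odd points of one wire whose indices differ by 4 or 8},\\ 1&\text{otherwise.}\end{cases}$$

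Each test has boundedly many wires and shares vertices with boundedly many tests. Hence the number $N$ of points satisfies $v\le N\le v^{1+o(1)}$, and there are at most $dN$ special pairs for a constant $d$.

### 3.1. Analysis of the construction

**Lemma 1** *If $\Phi$ is satisfiable, some tree has $\|d_T-D_1\|_\infty\le1+9/m$.*

*Proof:* Fix a labeling that satisfies all edges. Start with a long line segment, parametrized by real coordinates. Consider a wire belonging to $(q,\chi)$, and let $k=\chi(\omega^q)\in\{0,\dots,4\}$. For its point $x_t$, write $t-2k=10b+j$ with $0\le j\le9$. Call $b$ the *block* of the point and $j$ its *residue*.

The *base* of block $b$ is the location $(10b+2k)/m$ on the line. For each block of each wire, attach to its base a new edge of length $1/2$ ending in a *fork*. Attach to the fork two more edges of length $1/2$, ending in two *tips*. Hang the points as leaves according to the following table, choosing the pendant edge of $x$ so that $x$ lies at distance $2m+e(x)$ from the line.

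| residue | attached to | $e(x)$ |
|---|---|---|
| 0 | base | 0 |
| 1, 5, 9 | fork | 0 |
| 2, 3, 4 | first tip | 1 |
| 6, 7, 8 | second tip | 1 |

An even point has $e(x)=0$ exactly when $\omega^q\in A(x)$. An odd point has $e(y)=1$ exactly when $\omega^q\in B(y)$.

Let $g(x,y)\in\{0,\frac12,1\}$ be the length shared by the paths from $x$ and $y$ to the line, and put $\rho=e(x)+e(y)-2g(x,y)$. Then $d_T(x,y)$ is $4m+\rho$ plus the distance between the two bases. The base of $x$ lies in $[s(x)-9/m,\,s(x)]$, so it suffices to prove $|\rho-c(x,y)|\le1$.

The table shows that $\rho\in\{-1,0,1,2\}$. The value $-1$ occurs only between residues $1,5,9$ of one block, and these pairs have $c=0$. The value 2 requires $e(x)=e(y)=1$ and different blocks or different wires. We check the four values of $c$.

- If $c=1$, then $\rho\in\{0,1,2\}$.
- If $c=-1$, the residues are cyclically consecutive, and the table gives $\rho=0$ in all ten cases.
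- If $c=0$ and $e(x)=e(y)=1$, both residues lie in $\{3,7\}$. An index difference of 4 or 8 then puts the points in one block. So $\rho\le1$ whenever $c=0$.
- If $c=2$, with $x$ the even point, then $g=0$, and $e(x)=0$ implies $e(y)=1$. So $\rho\in\{1,2\}$. □

For the converse we need a fact about set functions.

**Lemma 2** *Let $G$ be a nondecreasing real function on the subsets of a finite nonempty set $Y$. Suppose that every partition of $Y$ into five possibly empty parts has three different parts $A,B,B'$ with $G(A)>G(B\cup B')$. Then at most three elements $y$ maximize $G(\{y\})$.*

*Proof:* Let $\mu=\max_yG(\{y\})$. Let $\nu$ be the minimum, over partitions into five parts, of the largest value of a part. Then $\nu\ge\mu$. Call a partition *admissible* if all its parts have value at most $\nu$. By hypothesis, two parts of any admissible partition can be merged into one of value less than $\nu$. This frees a place for a new part.

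Suppose $\nu>\mu$. Choose an admissible partition that minimizes the total size of its parts of value $\nu$. Such a part $P$ exists, and it is nonempty because $G(\emptyset)\le\mu$. Perform the merge, which does not involve $P$, and move one element of $P$ into the free place. The result is admissible and the total size has decreased, a contradiction. So $\nu=\mu$.

Now suppose that there are four maximizers. Choose an admissible partition in which as many parts as possible contain a maximizer. The two parts to be merged contain none, so some other part contains two. Perform the merge and split that part so as to separate them. This contradicts the choice of partition. □

Given a tree $T$, call a short pair *violated* if $d_T>D_1+\frac32-\frac1m$, and a long pair *violated* if $d_T<D_1-\frac32+\frac1m$. Call any pair *inaccurate* if $|d_T-D_1|>2$.

**Lemma 3** *There is a constant $\gamma>0$ such that, if $\Phi$ is unsatisfiable, every tree has at least $\gamma N$ violated pairs or at least $\gamma N^2$ inaccurate pairs.*

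*Proof:* Suppose that $T$ has fewer pairs of both kinds. We regard its edges as continuous segments. We will find one location that most wires cross, and read a labeling from the distances to it.

*A common crossing point.* There are $N/(6m+1)$ wires. Hence some wire has first and last points $\alpha,\beta$ that together lie in fewer than $2\gamma(6m+1)N$ inaccurate pairs. Let $r$ be the midpoint of the path from $\alpha$ to $\beta$.

Consider a wire whose first and last points $a,b$ form no inaccurate pair with $\alpha$ or $\beta$. Then
$$d_T(\alpha,a)\le4m+3<4m+5\le d_T(\beta,a),$$
and likewise $d_T(\beta,b)<d_T(\alpha,b)$. So the path from $a$ to $b$ contains $r$. The same is then true of the path between some two consecutive points of the wire. We call these two points a *crossing pair*.

Call a test *good* if all its wires have crossing pairs and none of their points lies in a violated pair. At most $(12m+4)\gamma N$ tests are not good. Each test has boundedly many points, so for small enough $\gamma$ more than half of the tests are good. From now on we consider only wires of good tests.

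*Ranks.* Let $h(x)$ be the distance from $r$ to $x$. In each wire $W$ fix a crossing pair, with even point $x_W$ and odd point $y_W$. Write $A_W=A(x_W)$ and $B_W=B(y_W)$. These two sets are disjoint. Since the pair is not violated,
$$h(x_W)+h(y_W)=d_T(x_W,y_W)\le4m+\tfrac12 .$$
Define $\operatorname{rank}(W)=m(4m+1)-\lfloor m\,h(x_W)\rfloor$, which lies in $\{1,\dots,\kappa-1\}$.

If $W'\ne W$ and $A_{W'}$ forces $B_W$, then $x_{W'},y_W$ is a long pair that is not violated. Thus
$$h(x_{W'})+h(y_W)\ge d_T(x_{W'},y_W)\ge4m+\tfrac12+\tfrac1m .$$
Subtracting gives $h(x_{W'})\ge h(x_W)+1/m$. We have shown that
$$W'\ne W\ \text{ and }\ A_{W'}\text{ forces }B_W\quad\Longrightarrow\quad\operatorname{rank}(W')<\operatorname{rank}(W).\tag{1}$$
Call $W$ *live* if $A_W\ne\emptyset$. At least one of the two wires of each $(q,\chi)$ is live, since otherwise (1) would apply to them in both orders.

*A labeling.* For $u\in U$ and $b\in\Sigma_U$, let $f(u,b)$ be the largest rank of a live wire $W$ whose test $q$ has an index $i$ with $u_i=u$ and $A_W\subseteq\Omega_q(i,b)$. Put $f(u,b)=0$ if there is no such wire. Let $\sigma(u)$ maximize $f(u,\cdot)$.

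We claim that in a good test $q=(w;u_1,\dots,u_R)$, the values $\pi_{u_iw}(\sigma(u_i))$ are not all distinct. Suppose they are. Then the $u_i$ are distinct, and the sets $P_i=\Omega_q(i,\sigma(u_i))$ are pairwise disjoint. By the choice of $R$, there is a set $I$ of $3\kappa+1$ indices on which $f(u_i,\sigma(u_i))$ has a common value $\mu$.

For $B\subseteq\Omega_q$, let $F(B)$ be the largest of the following numbers:

- zero;
- the ranks of the live wires $W'$ of $q$ with $A_{W'}\subseteq B$;
- $\mu$, provided that $P_i\subseteq B$ for some $i\in I$.

The function $F$ is nondecreasing. Moreover, every live wire $W$ of $q$ satisfies
$$F(A_W)\ge\operatorname{rank}(W)>F(B_W).\tag{2}$$
The first inequality is immediate. For the second, a live wire $W'$ of $q$ with $A_{W'}\subseteq B_W$ differs from $W$, so (1) applies to it. If $P_i\subseteq B_W$ with $i\in I$ and $\mu>0$, take the wire $W'$ attaining $f(u_i,\sigma(u_i))=\mu$. Then $A_{W'}$ forces $B_W$. Also $W'\neq W$, since otherwise $\emptyset\ne A_W\subseteq P_i\subseteq B_W$. So (1) gives $\mu<\operatorname{rank}(W)$, and (2) follows.

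Every singleton has $F(\{\omega\})\le\mu$. Indeed, a wire of $q$ with $A_W=\{\omega\}$ has rank at most $f(u_i,\omega_i)\le\mu$ for any $i\in I$. On the other hand, $F(P_i)\ge\mu$ for all $i\in I$. Since $F$ takes at most $\kappa$ values, four indices in $I$ have the same value of $F(P_i)$.

Split $\Omega_q$ into these four sets, which may be empty, and the remaining singletons. Let $Y$ index the pieces, and let $G$ assign to a set of indices the $F$-value of the union of their pieces. A partition of $Y$ into five parts induces a map $\chi:\Omega_q\to\mathbb Z_5$. Applying (2) to a live wire of $(q,\chi)$ verifies the hypothesis of Lemma 2. But four elements of $Y$ are maximizers. This contradiction proves the claim.

Finally, choose a test uniformly at random. Given $w$, two of its projected labels are independent. They coincide with probability at most the frequency of the most common projected label at $w$. Averaged over $w$, this frequency is at most $\zeta$, because we can extend $\sigma$ by giving $w$ that label. So at most a fraction $\binom R2\zeta<\frac12$ of the tests contain a coincidence. Yet every good test contains one, and more than half of the tests are good. □

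### 3.2. Lower bounds for general $\ell_p$ norms

The special pairs form an $O(1/N)$ fraction of all pairs. We can therefore raise their errors to about $N^{1/p}$ at little cost in the satisfiable case.

**Lemma 4** *Let $N$ be sufficiently large in terms of $m$. Let $n\ge N$, and suppose that $\ell=N^{1/p}\le m$. In time $\mathrm{poly}(n)$ we can construct a metric $D$ on $n$ points, whose distances are multiples of $1/m$ in $[3m,6m]$, such that*
$$\operatorname{opt}_p\le1+\frac{11}m\ \text{ if $\Phi$ is satisfiable},\qquad \operatorname{opt}_p\ge1+\frac1{2\ell}-\frac2m\ \text{ otherwise.}$$

*Proof:* Let $\lambda=\lceil m\ell\rceil/m$. Obtain $D_\lambda$ from $D_1$ by subtracting $\lambda-1$ on short pairs and adding $\lambda-1$ on long pairs. Then replace each point by $\lfloor n/N\rfloor$ or $\lceil n/N\rceil$ copies, for a total of $n$. Copies inherit their distances from $D_\lambda$, and two copies of the same point are at distance $4m$. All distances lie between $4m-\lambda\ge3m$ and $4m+7+\lambda\le6m$, so $D$ is a metric.

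Let $p$ be finite. Since $p\ge\log N/\log m$, we may assume that $p$ exceeds any given constant.

Suppose that $\Phi$ is satisfiable. Take the tree of Lemma 1 and duplicate its pendant edges. Two copies of one point are then at distance $4m$ or $4m-1$. There are at most $4dn^2/N$ copies of special pairs, and each has error at most $\lambda+9/m\le\ell(1+10/m)$. All other errors are at most $1+9/m$. As $\ell^p=N$,
$$\operatorname{opt}_p^p\le(1+4d)(1+10/m)^p\le(1+11/m)^p .$$

Suppose that $\Phi$ is unsatisfiable. Fix any tree and choose one copy of each point. A violated pair has error at least $\ell+\frac12-\frac1m$ with respect to $D_\lambda$. An inaccurate pair that is not special has error more than 2. By Lemma 3, the $p$-th powers of the errors among the chosen copies sum to at least
$$\min\Big\{\gamma N\big(\ell+\tfrac12-\tfrac1m\big)^p,\ (\gamma N^2-dN)\,2^p\Big\}\ \ge\ \tfrac\gamma2N^2\big(1+\tfrac1{2\ell}-\tfrac1m\big)^p .$$
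If the copies are chosen at random, each pair appears with probability at most $(2N/n)^2$. Hence
$$\operatorname{opt}_p^p\ge\tfrac\gamma8\big(1+\tfrac1{2\ell}-\tfrac1m\big)^p\ge\big(1+\tfrac1{2\ell}-\tfrac2m\big)^p .$$

For $p=\infty$ we have $\ell=\lambda=1$, and both bounds follow directly from Lemmas 1 and 3. □

We record the arithmetic that turns this gap into a ratio.

**Observation 1** *Let $0<y\le1$, $m\ge30/\varepsilon$ and $1/\ell\ge y-\varepsilon/2$. An algorithm with ratio $1+y/2-\varepsilon$ distinguishes the two cases of Lemma 4.*

Indeed, in the first case its error is at most $1+y/2-\varepsilon+17/m$. In the second case every tree has error at least $1+y/2-\varepsilon/4-2/m$, which is larger.

**Theorem 2** *Assume ETH. Let $p=p(n)$ be computable in time $\mathrm{poly}(n)$, and fix $\varepsilon>0$. No polynomial time algorithm approximates the closest tree metric under $\ell_p$ within*
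$$1+\tfrac12(\log n)^{-1/p}-\varepsilon$$
*for all sufficiently large $n$. This holds even for metric inputs whose distances are integers bounded in terms of $\varepsilon$.*

*Proof:* Suppose that such an algorithm exists, and put $y=(\log n)^{-1/p}$. A ratio is at least 1, so $y\ge2\varepsilon$ for all large $n$. Choose $\theta\in(0,\frac12]$ such that $z^{1/(1-\theta)}\ge z-\varepsilon/2$ for all $z\in[0,1]$. Choose $m\ge\max\{7,\,30/\varepsilon,\,1/\varepsilon^2\}$.

Given $\Phi$, let $n=2^{\lceil N^{1-\theta}\rceil}$. Then $1/\ell=N^{-1/p}\ge y^{1/(1-\theta)}$. This gives both $1/\ell\ge y-\varepsilon/2$ and $\ell\le y^{-2}\le m$. Run the algorithm on the instance of Lemma 4, multiplied by $m$ to make it integral. By Observation 1 this decides $\Phi$. The time is $\mathrm{poly}(n)=2^{o(v)}$, because $N\le v^{1+o(1)}$. □

If $p\ge c\log n$ for a constant $c>0$, we can instead take $n=N^C$ for a large constant $C$. Then $\ell\le2^{1/(cC)}$, so in this range every fixed ratio below $3/2$ is NP-hard.

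**Theorem 3** *Assume ETH, and let the integer $p$ be part of the input.*

*(i) For fixed $L>1$ and $\varepsilon>0$, no algorithm achieves the ratio $1+\frac1{2L}-\varepsilon$ in time $2^{L^p}\mathrm{poly}(n)$.*

*(ii) For fixed $0<\delta\le10^{-5}$, no algorithm achieves error $\operatorname{opt}_p+\delta$ on data in $[0,1]$ in time $2^{(10^4\delta)^{-p/2}}\mathrm{poly}(n)$.*

*Proof:* For constants $1<L<L'\le m$, apply Lemma 4 with $n=N$ and $p=\lceil\log N/\log L'\rceil$. Then $\ell\le L'$, and $L^p\le L\,N^{\log L/\log L'}=o(v)$. So no algorithm with running time $2^{L^p}\mathrm{poly}(n)$ distinguishes the two cases.

For (i), choose $L'>L$ with $1/L'\ge1/L-\varepsilon/2$, take $m$ large, and use Observation 1 with $y=1/L$.

For (ii), take $m=\lfloor(7\delta)^{-1/2}\rfloor$, $L'=m/28$ and $L=(10^4\delta)^{-1/2}$. These satisfy $1<L<L'$. The two bounds of Lemma 4 differ by at least $1/m$. Dividing $D$ by $6m$ puts the data in $[0,1]$ and leaves a gap of at least $1/(6m^2)\ge7\delta/6$. □

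### 3.3. An algorithm for bounded data

We now show that Theorem 3(ii) is tight up to a constant factor in the top exponent. Let $D$ take values in $[0,1]$, let $p$ be finite, and let $H\ge2$ be an integer.

**Lemma 5** *Some tree with error at most $\operatorname{opt}_p+10/H$ places the objects at no more than $k=H^{2p}(H^2+1)^3$ locations, whose mutual distances are multiples of $1/H$ in $[0,2H]$.*

*Proof:* An optimal tree is no worse than the tree with all distances zero. So some object $a$ has $\sum_j|d_T(a,j)-D(a,j)|^p\le n$. Root the tree at $a$ and put $h_j=d_T(a,j)$. By Minkowski's inequality, $\sum_jh_j^p\le2^pn$ and $\sum_j(1+h_j)^p\le3^pn$. We modify the tree in three steps.

First, move every object with $h_j>H$ to the root. At most $(2/H)^pn$ objects move. The new error between a moved object and any object $j$ is at most $1+h_j$. Thus $\operatorname{err}_p$ grows by at most $6/H$.

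Second, let $g(i,j)$ be the depth of the lowest common ancestor of $i$ and $j$. Then $d_T(i,j)=g(i,i)+g(j,j)-2g(i,j)$. Round the depth of every vertex down to a multiple of $1/H$. Edge lengths remain nonnegative, and each distance changes by at most $2/H$.

Third, make all objects leaves by adding edges of length zero, and list them in depth first order. Divide the list into at most $H^{2p}$ intervals of size at most $\lceil n/H^{2p}\rceil$. If $i$ lies in the interval with ends $b,b'$, let its *type* consist of that interval and the numbers $g(i,i),g(i,b),g(i,b')$. There are at most $k$ types.

For $j$ after the interval we have $g(i,j)=\min\{g(i,b'),g(b',j)\}$, and the symmetric identity holds for $j$ before it. So the type of $i$ determines its distance to every object outside its interval. Move all objects of each type to one representative. Only pairs inside intervals change. There are at most $n^2/H^{2p}$ of these, each with error at most $2H$. Thus $\operatorname{err}_p$ grows by at most $2/H$. □

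The next lemma is the exhaustive sampling method of [4, 10]. We include its proof because we need the dependence on $k$.

**Lemma 6** *Suppose that each pair of objects has a cost function $c_{ij}:[k]^2\to[0,1]$. For any integer $B\ge1$, we can find in time $k^{k^2B^3}\mathrm{poly}(n,k,B)$ an assignment $X\to[k]$ whose expected cost exceeds the minimum by at most $4n^2/B$.*

*Proof:* Put $c_{ii}=0$. Divide $X$ into $B$ batches of size at most $\lceil n/B\rceil$. For each batch $b$, draw a list $S_b$ of $t=(kB)^2$ independent uniform objects. Let $y^0$ be an optimal assignment. Obtain $y^b$ from $y^{b-1}$ by giving each $i$ in batch $b$ the first label $z$ that minimizes $\frac nt\sum_{j\in S_b}c_{ij}(z,y^{b-1}_j)$.

Given $y^{b-1}$, this quantity is an unbiased estimate of $\sum_jc_{ij}(z,y_j^{b-1})$, with standard deviation at most $n/\sqrt t$. The largest of the $k$ estimation errors has expectation at most $kn/\sqrt t=n/B$. So relabeling $i$ alone would increase the cost by at most $2n/B$ in expectation.

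Relabeling the whole batch at once adds at most 3 more for each pair inside it. There are at most $n^2/(2B)$ such pairs over all batches. Hence $y^B$ has the required expected cost.

To compute $y^B$ we need only the labels of $S_b$ under $y^{b-1}$, for each $b$. We try all $k^{Bt}$ possibilities and keep the best result. □

**Theorem 4** *For data in $[0,1]$, finite $p$ and $0<\delta\le1/2$, a randomized algorithm finds a tree of expected error at most $\operatorname{opt}_p+\delta$ in time $2^{(1/\delta)^{O(p)}}\mathrm{poly}(n)$.*

*Proof:* Let $H=\lceil11/\delta\rceil$ and take $k$ from Lemma 5. Enumerate all symmetric $k\times k$ matrices $Q$ with zero diagonal and entries in $\{0,1/H,\dots,2H\}$. Keep those realized by a tree, as decided by the four point condition. For each, apply Lemma 6 with
$$c_{ij}(z,z')=\frac{|Q(z,z')-D(i,j)|^p}{(2H)^p},\qquad B=4(2H^2)^p .$$
Return the best tree found. By Lemma 5, the expectation of $\operatorname{err}_p^p$ is at most $(\operatorname{opt}_p+10/H)^p+H^{-p}$. Jensen's inequality bounds the expected error by $\operatorname{opt}_p+11/H$. Both $k$ and $B$ are $H^{O(p)}$, which gives the running time. □

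**Corollary 5** *Let $p=p(n)$ be computable in time $\mathrm{poly}(n)$, and let the data lie in $[0,1]$. If $p=o(\log\log n)$, then for every fixed $\delta>0$, expected error $\operatorname{opt}_p+\delta$ is achievable in polynomial time. If $p\ge c\log\log n$ for some $c>0$ and all large $n$, then under randomized ETH this fails for some $\delta>0$.*

*Proof:* In the first case $(1/\delta)^{O(p)}=o(\log n)$, and Theorem 4 applies.

In the second case, use Lemma 4 with $n=2^{\lceil\sqrt N\rceil}$ and $m=\lceil28\cdot2^{2/c}\rceil$. Then $\ell\le2^{2/c}\le m/28$. After dividing $D$ by $6m$, the gap is at least $1/(6m^2)$. By Markov's inequality, an algorithm with $\delta=1/(18m^2)$ would decide $\Phi$ with probability at least $2/3$, in time $2^{o(v)}$. □

## 4. Conclusion

Under ETH, the constant in Ailon and Charikar's guarantee for tree metrics cannot be brought below $3/2$, and a constant loss is already forced at every positive multiple of $\log\log n$. Our matching algorithm covers only additive approximation of bounded data. For multiplicative approximation we have not shown that $1+\frac12(\log n)^{-1/p}$ is the true threshold. Deciding this for $p$ between $\log\log n$ and $\log n$ is the main question left open. The best ratio for fixed $p$, including least squares, is not addressed by our construction.
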